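\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\alg}{\ensuremath{\mathsf{LocTree}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Private Online Convex Optimization via Stochastic Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider differentially private online convex optimization against an oblivious adversary. For smooth losses in $d$ dimensions we give an algorithm with regret $\tO(\sqrt T+d^{3/4}/\eps)$. Earlier algorithms either pay a privacy term that grows polynomially with the horizon, such as $\sqrt d\,T^{1/3}/\eps^{2/3}$, or have regret $\tO(d^2\sqrt T+d^5/\eps)$. When the Hessians have bounded Frobenius norm, as in logistic regression and every other smooth generalized linear model, our regret is $\tO(\sqrt T+\sqrt d/\eps)$. This is optimal up to logarithmic factors, even for i.i.d.\ losses. We also show that this rate requires smoothness: on nonsmooth generalized linear models, every private algorithm has regret $\widetilde\Omega(d^{5/8}/\eps)$ at horizon $T=d^{5/4}/\eps$.
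\end{abstract}

\section{Introduction}

In online convex optimization, an adversary fixes convex losses $\ell_1,\dots,\ell_T$ on a convex set $\X\subset\R^d$. In round $t$ the learner picks $x_t\in\X$ and then sees $\ell_t$. Its performance is measured by the regret
\[
\Reg_T=\sum_{t=1}^T\ell_t(x_t)-\min_{x\in\X}\sum_{t=1}^T\ell_t(x).
\]
In the private version of the problem (DP-OCO), each loss belongs to one person, and the sequence $x_1,\dots,x_T$ must be differentially private.

The natural benchmark is $\sqrt T+\sqrt d/\eps$. Up to logarithmic factors, this is the optimal regret for i.i.d.\ losses \cite{BST14,BFTT19,AFKT23}. It is also attainable for adversarial \emph{linear} losses \cite{AS17}, because their history is summarized by a running sum. General convex losses have no such summary. Asi, Koren, Liu and Talwar \cite{AKLT24} privatized lazy algorithms and obtained regret $\sqrt T+\sqrt d\,T^{1/3}/\eps^{2/3}$. They left open whether the online and stochastic rates coincide, and conjectured that their second term can be lowered to $(dT)^{1/3}/\eps^{2/3}$.

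Recently, Asi et al.\ \cite{AFK+26} removed the polynomial dependence on $T$ from the privacy term for prediction from experts. Run on a net of $\X$, their algorithm has regret $\tO(d^2\sqrt T+d^5/\eps)$ and takes time $T^{O(d)}$. This settles DP-OCO in fixed dimension. The remaining question is how the price of privacy depends on $d$, and for which losses it is as small as in the stochastic setting.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|l|c|c|}
\hline
 & \textbf{Prior work} & \textbf{This work}\\ \hline
Smooth losses &
\begin{tabular}{c}
$d^{1/4}\sqrt{T/\eps}$ \cite{KMS+21}\\
$\sqrt T+\sqrt d\,T^{1/3}/\eps^{2/3}$ \cite{AKLT24}\\
$d^2\sqrt T+d^5/\eps$ \cite{AFK+26}
\end{tabular} & $\sqrt T+d^{3/4}/\eps$\\ \hline
Smooth GLMs & $\sqrt T+\sqrt d/\eps$ for linear losses \cite{AS17} & $\sqrt T+\sqrt d/\eps$ (optimal)\\ \hline
Nonsmooth GLMs & $\Omega(\sqrt T+\sqrt d/\eps)$ \cite{BST14,BFTT19} & $\Omega(d^{5/8}/\eps)$ if $T\ge d^{5/4}/\eps$\\ \hline
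\end{tabular}
\caption{Regret under $(\eps,\delta)$-DP for $T\ge\sqrt d/\eps$, without logarithmic factors. GLM stands for generalized linear model. The prior bounds in the first row do not need smoothness.}
\label{tab}
\end{table}

\subsection{Our contributions}

Table~\ref{tab} summarizes the results.

\paragraph{\alg: a tree of localized measures (Section~\ref{sec:alg}).}
Suppose that the Hessians of the losses have operator norm at most $H$ and Frobenius norm at most $F$. Our algorithm has regret
\[
\tO\Big(\sqrt T+\sqrt{d(1+H)(1+F)}\,/\eps\Big).
\]
It samples from exponential-weights distributions that have been narrowed by random Gaussian factors. A reverse hypercontractive inequality shows that this narrowing costs almost no regret, provided that recent losses receive extra weight. The Gaussian noise also hides the linear part of each loss, so repeated sampling pays only for curvature.

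\paragraph{Faster rates for smooth losses (Section~\ref{sec:smooth}).}
For all $O(1)$-smooth losses the regret is $\tO(\sqrt T+d^{3/4}/\eps)$. This is below the bound of \cite{AKLT24} once $\eps T\gg d^{3/4}$, and below the rate conjectured there once $\eps T\gg d^{5/4}$. For constant $\eps$, the non-private rate is reached at $T=d^{3/2}$ rather than at $T=d^3$.

\paragraph{Optimal rates for smooth GLMs (Section~\ref{sec:glm}).}
For logistic, softmax and Huber regression, and whenever $F=O(1)$, the regret matches the stochastic benchmark. This determines the minimax regret on the Euclidean ball up to logarithmic factors, for all $d$, $T$ and $\eps\le1$.

\paragraph{A lower bound for nonsmooth GLMs (Section~\ref{sec:LB}).}
For hinge and absolute losses, no private algorithm reaches the stochastic benchmark. Among GLMs, smoothness therefore makes a polynomial difference online, although it does not affect the stochastic rate.

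\medskip
We do not determine the optimal power of $d$ for general smooth or general Lipschitz losses.

\subsection{Related work}

\paragraph{Private online learning.}
Early algorithms \cite{JKT12,ST13,AS17,KMS+21} build on the binary tree mechanism \cite{DNPR10}. It also handles least squares, where running sums again summarize the history \cite{JKT12,KNJ17}. The lazy algorithms of \cite{AKST23,AKLT24} sample from the regularized exponential mechanism \cite{GLL22}, as we do. From \cite{AFK+26} we take two ideas. The first is to run an experts algorithm on a few samples, so that switching among them needs no further access to old data. The second is to use the resulting lead over the comparator to pay for doubling a scale parameter. Convexity lets us replace their harvesting procedure by the short Lemma~\ref{lem:leaf}.

\paragraph{Techniques.}
Stochastic localization is due to Eldan \cite{Eld13}. Lemma~\ref{lem:loc} is a form of reverse hypercontractivity \cite{Bor82,MOS13}, proved by the usual method of varying an exponent along a flow. Absorbing a gradient into a random linear term goes back to objective perturbation \cite{CMS11}. Gradient differences along a tree were used for private stochastic optimization in \cite{AFKT21}. Our lower bound is a fingerprinting argument \cite{BUV14} in score form \cite{CWZ23}.

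\section{Preliminaries}

\subsection{Problem setup}

The set $\X\subset\R^d$ is compact and convex, has nonempty interior, contains $0$, and has diameter at most $1$. The losses are convex and $1$-Lipschitz in the Euclidean norm $|\cdot|$, and they are fixed before the interaction. Other diameters and Lipschitz constants follow by rescaling. Throughout, $0<\eps\le1$ and $0<\delta\le1/2$. The symbol $\lesssim$ hides absolute constants, and $\tO$ hides powers of $\log(dT/\delta)$.

\begin{definition}[Differential privacy]
An online algorithm is $(\eps,\delta)$-DP if, for all loss sequences $S,S'$ that differ in one round and all events $O$,
\[
\Pr\nolimits_S[(x_1,\dots,x_T)\in O]\le e^\eps\Pr\nolimits_{S'}[(x_1,\dots,x_T)\in O]+\delta .
\]
\end{definition}

\subsection{Tools from differential privacy}

\begin{lemma}[AboveThreshold, {\cite[Section 3.6]{DR14}}]\label{lem:svt}
Given a threshold and a sensitivity $\Delta$, there is a procedure that reads at most $T$ numbers and answers ``below'' to each, until it answers ``above'' and halts. If every input changes by at most $\Delta$, the probability of each answer sequence changes by a factor of at most $e^{\eps}$. With probability $1-\zeta$, all answers are correct up to an additive error $O(\Delta\log(2T/\zeta)/\eps)$.
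\end{lemma}

\begin{lemma}[Private experts, \cite{AS17} with the doubling trick]\label{lem:experts}
There is an $(\eps,0)$-DP algorithm for $k$ experts with losses in $[-r,r]$ whose expected regret on any fixed sequence of unknown length $n$ is at most $r(\sqrt n+k/\eps)\,\mathrm{polylog}(2kn)$.
\end{lemma}

\subsection{Tools for log-concave measures}

A probability measure is \emph{$a$-strongly log-concave} if its density is proportional to $e^{-g(x)-a|x|^2/2}$ on a convex set, with $g$ convex. Such a measure satisfies a logarithmic Sobolev inequality, with the following standard consequences \cite{BG99,Led01}.

\begin{lemma}\label{lem:lsi}
Let $\mu$ be $a$-strongly log-concave, and let $g$ be Lipschitz with constant $L$. Then:
\begin{enumerate}
\item[(i)] $\mathrm{Var}_\mu\, g\le\E_\mu|\nabla g|^2/a$;
\item[(ii)] $\E_\mu e^{\lambda(g-\E_\mu g)}\le e^{\lambda^2L^2/(2a)}$ for all $\lambda\in\R$;
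\item[(iii)] $|\E_\nu g-\E_\mu g|^2\le2L^2\,\KL(\nu\|\mu)/a$ for every $\nu$, also when $g$ is vector-valued;
\item[(iv)] $\E_\mu e^{g-\E_\mu g}\le\E_\mu e^{|\nabla g|^2/a}$.
\end{enumerate}
\end{lemma}

We write $\mu^{g}$ for the probability measure proportional to $e^{-g}\mu$. The \emph{soft minimum} of $f$ at inverse temperature $b$ is $V_b(\mu,f)=-\frac1b\log\E_\mu e^{-bf}$. Direct calculation gives
\begin{equation}\label{eq:soft}
V_b(\mu,f+g)=V_b(\mu,f)+V_b(\mu^{bf},g),
\qquad
\partial_bV_b(\mu,f)=-\KL(\mu^{bf}\|\mu)/b^2,
\end{equation}
and $\KL(\mu^{bf}\|\mu)$ is nondecreasing in $b>0$.

To \emph{localize $\pi$ by $\Delta>0$}, draw an \emph{anchor} $o\sim\pi$ and $\xi\sim N(0,I_d)$, and form
\begin{equation}\label{eq:loc}
\mu(dx)\ \propto\ \exp\big(\ip{y}{x}-\Delta|x|^2/2\big)\,\pi(dx),\qquad y=\Delta o+\sqrt\Delta\,\xi .
\end{equation}
By Bayes' rule, $\mu$ is the conditional law of $o$ given $y$. If $\pi$ is $a$-strongly log-concave, then $\mu$ is $(a+\Delta)$-strongly log-concave.

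\section{LocTree: From Localization to Private Online Learning}\label{sec:alg}

This section presents the algorithm and its analysis, under the following condition.

\begin{assumption}\label{ass}
Each loss has an $H$-Lipschitz gradient, and its Hessian has Frobenius norm at most $F$ almost everywhere. Without loss of generality $H\le F\le H\sqrt d$. We put $Q=(1+H)(1+F)$.
\end{assumption}

\paragraph{Technique overview.}
Consider exponential weights at inverse temperature $\beta$ over a $d$-strongly log-concave prior. Its soft minimum is within $\tO(d/\beta)$ of the best total loss. Draw a few samples and follow the best of them until their losses have spread apart. By then the best sample has \emph{beaten} the soft minimum by $\Omega(1/\beta)$. After $\tO(d)$ such epochs the learner is far enough ahead to restart with $\beta/2$. Each sample contributes $\beta^2/d$ to the variance of the privacy loss. This forces $\beta\approx\eps$ and gives a privacy term of $d/\eps$.

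Now localize the measure until it is $dM$-strongly log-concave, and multiply the inverse temperature of incoming losses by $M$. We show that the soft minimum essentially does not increase. There are now $M$ times more epochs, and each sample is $M$ times cheaper for an old loss, so nothing is gained yet. However, the linear part of a loss can be absorbed into the secret vector $y$ in \eqref{eq:loc}. What remains costs $\beta^2F^2/(dM)^2$ per sample, or $\beta^2F^2/(dM)$ in total.

The recent losses have large weights, so they must not be used often. We arrange the localizations in a binary tree, in which a loss with weight $w\beta$ takes part in at most a $1/w^2$ fraction of the epochs. For constant $H$, the total variance becomes $\frac{\beta^2}{d}(M+F^2/M)$ up to logarithms, and we take $M\approx1+F$.

\paragraph{Parameters.}
Let $\Lambda=\lceil C_0\log(2dT/\delta)\rceil$ for a sufficiently large constant $C_0$. Let $M$ be the least power of two that is at least $(1+F)/(1+H)$. Let $N=2^J$ be the least power of two that is at least $dM\Lambda^3$. Then $M\le2\sqrt d$, $M\le 2Q$ and $J\le\Lambda$. For levels $j=0,\dots,J$ set
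\[
w_j=\min\{2^{j/2},M\},\qquad a_j=d\,w_j(1+\Lambda^{-3})^j,\qquad b_j=\beta\,\frac{a_j}{d}\,(1+\Lambda^{-1})^j .
\]
These satisfy
\begin{equation}\label{eq:par}
a_j\ge dw_j,\qquad a_j-a_{j-1}\ge\Lambda^{-3}a_{j-1},\qquad \beta w_j\le b_j\le8\beta w_j,\qquad b_j/a_j\le3\beta/d .
\end{equation}
Finally, set $k=\Lambda^2$, $r=3\sqrt{\Lambda/a_J}$ and $\beta_0=\eps\sqrt{d/Q}/\Lambda^5$.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.95\linewidth}
\textbf{Algorithm 1: \alg.} Start with $\beta=\beta_0$. Until round $T$ is over, run a \emph{phase} and then halve $\beta$. A phase is one call to $\textsc{Node}(0,\mu_0)$, where $\mu_0\propto e^{-d|x|^2/2}$ on $\X$. Every call returns the sum of the losses it observed.

\medskip
$\textsc{Node}(j,\mu)$ for $j<J$:
\begin{enumerate}\itemsep0pt
\item Localize $\mu$ by $a_{j+1}-a_j$ to get $\mu'$. Set $f=\textsc{Node}(j+1,\mu')$.
\item Localize $\mu^{b_jf}$ by $a_{j+1}-a_j$ to get $\mu''$. Call $\textsc{Node}(j+1,\mu'')$.
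\end{enumerate}

$\textsc{Node}(J,\mu)$, a \emph{leaf}:
\begin{enumerate}\itemsep0pt
\item Draw $z_1,\dots,z_k$ independently from $\mu$.
\item In each round, play the $z_i$ chosen by the algorithm of Lemma~\ref{lem:experts}. The loss of expert $i$ is $\ell_t(z_i)-\ell_t(z_1)$, clipped to $[-r,r]$.
\item \emph{Leaf test.} After each round, give AboveThreshold the number $q=b_J(\text{median}-\text{minimum})$ of the $k$ cumulative clipped losses in this leaf. Use threshold $3/2$ and sensitivity $4rb_J$. The leaf is \emph{finished} when the test halts.
\item \emph{Phase test.} When the leaf is finished, give the number $-G$ from \eqref{eq:G} to the current phase's AboveThreshold. Use threshold $2R$, where $R=\Lambda^3d/(100\beta)$, and sensitivity $2$. If the test halts, end the phase.
\end{enumerate}
Each instance of Lemma~\ref{lem:svt} or Lemma~\ref{lem:experts} uses fresh randomness and privacy parameter $\eps/4$. Only the played points are released.
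\end{minipage}}
\end{figure}

The procedure is given in Algorithm 1; the median there is the $\lceil k/2\rceil$-th smallest value. For a node $v$ at level $j\ge1$, let $\pi_v$ be the measure that was localized to create $v$. Let $o_v$ be the anchor and $\mu_v$ the result. Then $\pi_v$ is $a_{j-1}$-strongly log-concave and $\mu_v$ is $a_j$-strongly log-concave. At any given time, let $f_v$ be the sum of the losses observed so far inside $v$. For the current phase define
\begin{equation}\label{eq:G}
G=\sum_{\text{leaves }v}\ \min_{i\le k}f_v(z_{v,i})-\min_{x\in\X}f_{\rm root}(x).
\end{equation}
This is the regret in the phase of a learner who knows the best sample of each leaf. Adding a constant to a loss does not change $G$, so we may regard the losses as $[0,1]$-valued. Hence $|G|\le T$, and replacing one loss changes $G$ by at most $2$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, \alg{} is $(\eps,\delta)$-DP, and for every loss sequence
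\[
\E\,\Reg_T=\tO\Big(\sqrt T+\frac{\sqrt{dQ}}{\eps}\Big).
\]
\end{theorem}

We first prove the regret bound. It rests on the next proposition, whose last term will also be needed for privacy. For a node $v$ at level $j(v)\ge1$, write
\[
K_v=\KL\big(\pi_v^{\,b_{j(v)-1}f_v}\,\big\|\,\pi_v\big).
\]

\begin{proposition}[Progress in a phase]\label{prop:phase}
There is an event $\mathcal E$ of probability at least $1-\delta/(4T)$ on which no loss is clipped, every phase test is correct up to an error $R$, and the following holds at every time in every phase. If $n$ leaves of the phase are finished, then for an absolute constant $C$,
\begin{equation}\label{eq:phase}
G\le\frac{C\Lambda^2d}{\beta}-\frac{n}{24\beta M}-\sum_{v\ne{\rm root}}\frac{K_v}{3\Lambda b_{j(v)-1}} .
\end{equation}
\end{proposition}

The proof needs two lemmas. The first controls the soft minimum when we move down the tree.

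\begin{lemma}[Localization]\label{lem:loc}
Let $\pi$ be $a$-strongly log-concave on $\X$, and let $f$ be bounded. Let $\rho>1$ and $b,c>0$, and set $b'=\rho b+(\rho-1)c$. If $\mu$ is obtained by localizing $\pi$ by $(\rho-1)a$, then
\[
\E\exp\big(cV_{b'}(\mu,f)\big)\le\exp\big(cV_b(\pi,f)\big).
\]
\end{lemma}

\begin{proof}
Let $o\sim\pi$, let $B_t$ be an independent Brownian motion, and let $\pi_t$ be the law of $o$ given $to+B_t$. This measure is $(a+t)$-strongly log-concave, and $\pi_{(\rho-1)a}$ has the same law as $\mu$. The equation of stochastic localization \cite{Eld13,KL24} provides a Brownian motion $W$ such that
\[
d\,\E_{\pi_t}g=\ip{\mathrm{Cov}_{\pi_t}(g(x),x)}{dW_t}\qquad\text{for every bounded }g.
\]
Define $b(t)$ by $b(t)+c=(b+c)(a+t)/a$. Then $b(0)=b$, $b((\rho-1)a)=b'$, and $\dot b(t)=(b(t)+c)/(a+t)$. Let $\nu_t=\pi_t^{b(t)f}$, and let $m_t$ be the mean of $\nu_t$ minus the mean of $\pi_t$. Put $V_t=V_{b(t)}(\pi_t,f)$. It\^o's formula and \eqref{eq:soft} give
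\[
dV_t=-\frac{\ip{m_t}{dW_t}}{b(t)}+\Big(\frac{|m_t|^2}{2b(t)}-\frac{\dot b(t)\,\KL(\nu_t\|\pi_t)}{b(t)^2}\Big)dt .
\]
The drift of $e^{cV_t}$ is therefore
\[
\frac{c\,e^{cV_t}(b(t)+c)}{b(t)^2}\Big(\frac{|m_t|^2}{2}-\frac{\KL(\nu_t\|\pi_t)}{a+t}\Big),
\]
which is nonpositive by Lemma~\ref{lem:lsi}(iii). So $e^{cV_t}$ is a bounded supermartingale.
\end{proof}

The second lemma says that the best sample of a leaf beats the soft minimum once the samples have spread apart.

\begin{lemma}[Best sample]\label{lem:leaf}
Let $\mu$ be log-concave and $f$ convex. Suppose that the empirical distribution function of $f(z_1),\dots,f(z_k)$ is uniformly within $p=1/200$ of the distribution function of $f$ under $\mu$. Let $m$ be the minimum of these values and $m+q$ their median. If $q\le2$, then $m\le V_1(\mu,f)+1$. If $1\le q\le2$, then $m\le V_1(\mu,f)-1/3$.
\end{lemma}

\begin{proof}
By Pr\'ekopa's theorem, $\Phi(u)=\mu(f\le m+u)$ is log-concave in $u$. We have $\Phi(u)\le p$ for $u<0$, and $\Phi(2)\ge1/2-p\ge1/3$. Interpolating between $-u$ and $2$ at a point that increases to $0$ gives
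\[
\Phi(-u)\le p\,\big(p/\Phi(2)\big)^{u/2}\le pe^{-2u}\qquad(u>0).
\]
Hence $\E_\mu(e^{m-f}-1)_+\le\int_0^\infty e^u\Phi(-u)\,du\le p$. So $\E_\mu e^{m-f}\le1+p$, which proves the first claim. If $q\ge1$, then $\mu(f\ge m+1)\ge1/2-p$. In that case
\[
\E_\mu e^{m-f}\le1+p-(1-e^{-1})(1/2-p)<e^{-1/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:phase}]
The time at which a node ends depends on its own randomness. To handle this, we require each estimate below for all of the at most $T$ possible end times. For each end time, $f_v$ is a fixed function given the history before $v$ is created, because the adversary is oblivious.

\emph{Edges.} Let $v$ be at level $j\ge1$, and put $\rho_j=a_j/a_{j-1}$. Apply Lemma~\ref{lem:loc} to $\pi_v$ with
\[
\rho=\rho_j,\qquad b=\Big(1+\frac1{2\Lambda}\Big)b_{j-1},\qquad c=\frac{\rho_jb_{j-1}}{2\Lambda(\rho_j-1)},
\]
so that $b'=b_j$. By Markov's inequality, $V_{b_j}(\mu_v,f_v)\le V_b(\pi_v,f_v)+\Lambda/c$ except with probability $e^{-\Lambda}$. Integrating the second identity in \eqref{eq:soft} from $b_{j-1}$ to $b$ turns this into
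\begin{equation}\label{eq:edge}
V_{b_j}(\mu_v,f_v)\le V_{b_{j-1}}(\pi_v,f_v)-\frac{K_v}{3\Lambda b_{j-1}}+\frac{2\Lambda^2(\rho_j-1)}{b_{j-1}} .
\end{equation}

\emph{Leaves.} By the Dvoretzky--Kiefer--Wolfowitz inequality, the hypothesis of Lemma~\ref{lem:leaf} holds for $b_Jf_v$ except with probability $e^{-\Lambda}$. By Lemma~\ref{lem:lsi}(ii), a given expert's loss in a given round is clipped with probability at most $4e^{-\Lambda}$. We have
\[
rb_J\lesssim\beta\sqrt{M\Lambda/d}\lesssim\eps\Lambda^{-4},\qquad R\ge\Lambda^8/(100\eps).
\]
So, except with probability $e^{-\Lambda}$ per test, the leaf test is correct up to $1/4$ and the phase test is correct up to $R$.

At most $T(J+1)$ nodes are ever created. All these estimates therefore hold together except with probability $O(T^2\Lambda^2e^{-\Lambda})\le\delta/(4T)$. This is the event $\mathcal E$.

\emph{Summation.} One round changes $q$ by at most $2rb_J\le1/4$. So on $\mathcal E$ we have $q\le2$ throughout each leaf, and $q\ge1$ when the leaf is finished. Lemma~\ref{lem:leaf} gives
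\[
\sum_{\text{leaves }v}\min_if_v(z_{v,i})\le\sum_{\text{leaves }v}V_{b_J}(\mu_v,f_v)-\frac{n}{3b_J}+\frac1{b_J}.
\]
If $u$ is a node at level $j-1$, the first identity in \eqref{eq:soft} shows that
\[
V_{b_{j-1}}(\mu_u,f_u)=\sum_{\text{children }v\text{ of }u}V_{b_{j-1}}(\pi_v,f_v).
\]
Thus \eqref{eq:edge} telescopes up to the root. We have $\rho_j\le2$ when $2^j\le M^2$, and $\rho_j=1+\Lambda^{-3}$ otherwise. The last terms of \eqref{eq:edge} therefore sum to at most
\[
\sum_{j=1}^J2^j\,\frac{2\Lambda^2(\rho_j-1)}{b_{j-1}}\lesssim\frac{\Lambda^2}{\beta}\Big(M+\frac{N}{\Lambda^3M}\Big)\lesssim\frac{\Lambda^2d}{\beta}.
\]
Finally, let $x^\star$ minimize $f_{\rm root}$. The set $x^\star+(\X-x^\star)/T$ has $\mu_0$-measure at least $T^{-d}e^{-d/2}$, and on it $f_{\rm root}\le f_{\rm root}(x^\star)+1$. Hence $V_\beta(\mu_0,f_{\rm root})\le f_{\rm root}(x^\star)+\Lambda d/\beta$. Together with $b_J\le8\beta M$, these bounds give \eqref{eq:phase}.
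\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}: regret]
Work on $\mathcal E$; its complement contributes at most $1$ to the expected regret. If all $N$ leaves of a phase finish, then \eqref{eq:phase} gives
\[
G\le(C\Lambda^2-\Lambda^3/24)\,d/\beta<-3R,
\]
so the phase test halts. Hence every phase but the last ends with a halting test, and has $G\le-R$. Since $R\ge1$ doubles from phase to phase and $|G|\le T$, there are $O(\Lambda)$ phases.

The last phase has $G\le C\Lambda^2d/\beta$. If there is a previous phase, this is at most that phase's $R$. Therefore
\[
\sum_{\rm phases}G\le C\Lambda^2d/\beta_0=C\Lambda^7\sqrt{dQ}/\eps .
\]

The total regret is at most this sum plus the regret of the experts algorithms within the leaves. The samples and the lengths of the leaves do not depend on the randomness of the experts algorithms, so Lemma~\ref{lem:experts} applies conditionally on them. There are $O(\Lambda N)$ leaves. By Cauchy--Schwarz, their total expected regret is
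\[
\tO\big(r\sqrt{NT}+rN/\eps\big)=\tO\big(\sqrt T+\sqrt{dM}/\eps\big).
\]
Since $M\le2Q$, the bound follows.
\end{proof}

We now turn to privacy. The following lemma bounds the privacy loss of one draw in terms of the \emph{average} gradient of the perturbation. Its proof is in Appendix~\ref{app:alg}.

\begin{lemma}[One draw]\label{lem:draw}
Let $P$ be $a$-strongly log-concave. Let $\psi$ have a Lipschitz gradient, with $\|\nabla^2\psi\|_{\rm F}\le\kappa$ almost everywhere. Put $Y=\log(dP/dP^{\psi})$, and call
\[
\sigma^2=|\E_P\nabla\psi|^2/a+\kappa^2/a^2
\]
the \emph{cost} of the draw. If $\lambda\ge1$ and $\lambda\kappa\le a/4$, then $\E_Pe^{\lambda Y}\le e^{18\lambda^2\sigma^2}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}: privacy]
Let $S$ and $S'$ differ in round $s$, and put $h=\ell_s'-\ell_s$. Then $|\nabla h|\le2$, the map $\nabla h$ is $2H$-Lipschitz, and $\|\nabla^2h\|_{\rm F}\le2F$.

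\paragraph{Step 1: a shifted transcript.}
For a node $v$ at level $j$, the density of $\mu_v$ on $\X$ is proportional to
\[
\exp\Big(-\sum_t\omega_{v,t}\,\ell_t(x)-a_j|x|^2/2+\ip{\theta_v}{x}\Big).
\]
Here $\theta_v$ is the sum of the vectors $y$ from \eqref{eq:loc} along the path to $v$. The weight $\omega_v:=\omega_{v,s}$ is zero unless $v$ comes after round $s$ in the same phase. In that case $\omega_v=b_i$, where $i$ is the level of the lowest common ancestor of $v$ and the leaf containing $s$.

Define a transcript that lists, in order of generation, the anchors $o_v$, vectors $\vartheta_v$, the leaf samples, and the answers of all tests. The vectors are
\[
\vartheta_v=\theta_v\ \text{ under }S,\qquad \vartheta_v=\theta_v-\omega_v\nabla h(o_v)\ \text{ under }S',
\]
with $\vartheta_{\rm root}=0$. The transcript determines the samples and the time intervals of all leaves, in the same way under $S$ and $S'$. Given the transcript, the played points are $(\eps/4,0)$-DP, because $\ell_s$ enters only one experts algorithm. It thus suffices to show that, under $S$, the log-likelihood ratio of the transcript is at most $3\eps/4$ with probability $1-\delta$.

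The likelihood is a product of the conditional densities of the draws and the probabilities of the tests' answers. Only one leaf test and one phase test see $\ell_s$. By Lemma~\ref{lem:svt}, they contribute at most $\eps/2$ to the log-ratio.

Now fix a prefix of the transcript, and let $u$ be the parent of a node $v$ at level $j$. The next draw has some law $P$ under $S$, and law $P^\psi$ under $S'$, as follows. Terms with weight zero are omitted.
\begin{itemize}
\item For the anchor $o_v$, we have $P=\pi_v$ and $\psi(x)=\omega_vh(x)-\omega_u\ip{\nabla h(o_u)}{x}$.
\item For $\vartheta_v$, both laws are Gaussian with covariance $(a_j-a_{j-1})I$. Here $\psi$ is linear, and the cost is
\[
|\omega_v\nabla h(o_v)-\omega_u\nabla h(o_u)|^2/(a_j-a_{j-1}).
\]
\item For a sample at a leaf $v$, we have $P=\mu_v$ and $\psi(x)=\omega_v\big(h(x)-\ip{\nabla h(o_v)}{x}\big)$.
\end{itemize}
Take $\lambda=8\Lambda/\eps$. By \eqref{eq:par}, every draw has $\lambda\kappa/a\lesssim\lambda\beta F/d\lesssim\Lambda^{-4}$, so Lemma~\ref{lem:draw} applies. Each cost is determined by the preceding part of the transcript. Hence $\exp(\lambda\sum Y-18\lambda^2\sum\sigma^2)$ is a supermartingale under $S$. Except with probability $e^{-\Lambda}$,
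\begin{equation}\label{eq:comp}
\sum Y\le\frac\eps8+\frac{144\Lambda}{\eps}\sum\sigma^2 .
\end{equation}
It remains to bound the total cost with high probability under $S$.

\paragraph{Step 2: gradient differences.}
The anchor $o_v$ has law $\pi_v$ given the past. It has law $\mu_v$ given the past and $\theta_v$. Apply Lemma~\ref{lem:lsi}(i) to each coordinate of $\nabla h$, and then apply (ii) to the distance of $\nabla h$ from its mean. Except with probability $\delta/4$, every node $v$ at every level $j\ge1$ satisfies
\begin{equation}\label{eq:conc}
|\nabla h(o_v)-\E_{\pi_v}\nabla h|^2+|\nabla h(o_v)-\E_{\mu_v}\nabla h|^2\lesssim\Lambda F^2/a_{j-1}.
\end{equation}
If $v$ is a left child of $u$, then $\pi_v=\mu_u$, and we put $K_v^-=0$. If $v$ is a right child, let $K_v^-$ be the final value of $K$ at its left sibling, which equals $\KL(\pi_v\|\mu_u)$. In both cases Lemma~\ref{lem:lsi}(iii) gives
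\begin{equation}\label{eq:drift}
|\E_{\pi_v}\nabla h-\E_{\mu_u}\nabla h|^2\le8H^2K_v^-/a_{j-1}.
\end{equation}
A right child is created only after the phase test has answered ``below''. On $\mathcal E$ we have $G\ge-3R$ at that moment. Apply \eqref{eq:phase} at the last such moment in the phase containing $s$. Summing over the nodes of that phase,
\begin{equation}\label{eq:qv}
\sum_vK_v^-/b_{j(v)-1}\lesssim\Lambda^4d/\beta .
\end{equation}
In words, the measures cannot move much, since otherwise the learner would already have gained enough to end the phase.

\paragraph{Step 3: summing the costs.}
The nodes with $\omega_v\ne0$ form at most $J$ subtrees. The subtree with weight $b_i$ is rooted at the right child of the level-$i$ ancestor of the leaf containing $s$. Fix such an $i$.

At the root of this subtree, the parent has weight zero. The anchor and $\vartheta$ together cost at most a constant times
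\[
\frac{b_i^2}{a_i}\Big(\Lambda^3+\frac{F^2}{a_i}\Big)\lesssim\Lambda^3(1+H^2)\frac{\beta^2M}{d},
\]
where we used $F^2/a_i\le F^2/d\le H^2$.

At any other node $v$ of the subtree, at level $j$, we have $\omega_v=\omega_u=b_i$. By \eqref{eq:par}, \eqref{eq:conc} and \eqref{eq:drift}, its anchor and $\vartheta_v$ cost at most a constant times
\begin{equation}\label{eq:node}
\Lambda^3\,b_i^2\,\big(\Lambda F^2+H^2K_v^-\big)/a_{j-1}^2 .
\end{equation}
The $k$ samples at a leaf cost $O(k\Lambda b_i^2F^2/a_{J-1}^2)$ in total.

The subtree has at most $2^{j-i}$ nodes at level $j$, and $b_i^2\le64\beta^22^i$. The terms containing $F^2$ therefore sum to at most a constant times
\[
\frac{\Lambda^4\beta^2F^2}{d^2}\sum_{j\le J}\frac{2^j}{w_j^2}
\lesssim\frac{\Lambda^4\beta^2F^2}{d^2}\Big(\Lambda+\frac N{M^2}\Big)
\lesssim\frac{\Lambda^7\beta^2F^2}{dM}.
\]
For the remaining terms of \eqref{eq:node}, use $b_i^2b_{j-1}/a_{j-1}^2\le(3\beta/d)^2b_J$ together with \eqref{eq:qv}. They sum to $O(\Lambda^7H^2\beta^2M/d)$.

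Adding over $i$, and using $M\asymp(1+F)/(1+H)$ and $\beta\le\beta_0$, we get
\[
\sum\sigma^2\lesssim\frac{\Lambda^8\beta^2}{d}\Big((1+H^2)M+\frac{F^2}{M}\Big)\lesssim\frac{\Lambda^8\beta_0^2Q}{d}=\frac{\eps^2}{\Lambda^2}.
\]
By \eqref{eq:comp}, $\sum Y\le\eps/4$. The three exceptional events have total probability at most $\delta$. The same argument applies with $S$ and $S'$ exchanged.
\end{proof}

\begin{remark}[Running time]
Besides evaluating losses, the algorithm draws $\tO(T)$ samples from explicit log-concave densities and computes at most $T$ convex minima. Sampling to total variation distance $\delta/\mathrm{poly}(T,\Lambda)$ changes $\delta$ by only a constant factor. Computing the minima to additive error $1$ only raises the sensitivity of the phase test by a constant. So the algorithm can be run in polynomial time, given a membership oracle for $\X$ and an inscribed ball of inverse-polynomial radius \cite{LV07}.
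\end{remark}

\subsection{Application to smooth losses}\label{sec:smooth}

\begin{theorem}[Smooth losses]
For $H$-smooth losses, there is an $(\eps,\delta)$-DP algorithm with
\[
\E\,\Reg_T=\tO\big(\sqrt T+(1+H)\,d^{3/4}/\eps\big).
\]
If every Hessian has rank at most $m$, then $d^{3/4}$ can be replaced by $\sqrt d\,m^{1/4}$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} with $F=H\sqrt m$, where $m\le d$ bounds the rank. Then $Q\le(1+H)^2\sqrt m$.
\end{proof}

\begin{remark}\label{rem:lip}
Without any smoothness, \alg{} with $M=1$ and $Q=d$ is $(\eps,\delta)$-DP and has regret $\tO(\sqrt T+d/\eps)$. The regret proof is unchanged. For privacy, use the unshifted transcript $\vartheta_v=\theta_v$. Only $O(kN)=O(d\Lambda^5)$ draws then depend on $\ell_s$. Each has an $O(\beta)$-Lipschitz $\psi$, so Lemma~\ref{lem:lsi}(ii) gives \eqref{eq:comp} with $\sigma^2\lesssim\beta^2/d$. The total cost is $O(\eps^2/\Lambda^5)$.
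\end{remark}

\subsection{Application to generalized linear models}\label{sec:glm}

A \emph{GLM loss} has the form $\ell(x)=\phi(\ip{u}{x})$, where $|u|\le1$ and $\phi$ is convex and $1$-Lipschitz. Both $u$ and $\phi$ may change from round to round, and both are private.

\begin{theorem}[Smooth GLMs]\label{thm:glm}
For GLM losses with $H$-smooth $\phi$, there is an $(\eps,\delta)$-DP algorithm with
\[
\E\,\Reg_T=\tO\big(\sqrt T+(1+H)\sqrt d/\eps\big).
\]
For $H=O(1)$ and $\delta=T^{-c}$ with a constant $c>1$, the minimax regret on the Euclidean ball is
\[
\widetilde\Theta\big(\min\{T,\ \sqrt T+\sqrt d/\eps\}\big).
\]
\end{theorem}

\begin{proof}
The Hessian is $\phi''(\ip ux)\,uu^\top$, so Theorem~\ref{thm:main} applies with $F=H$. Regret $O(T)$ is trivial. For the lower bound, every $(\eps,o(1/T))$-DP algorithm with $T$ i.i.d.\ linear losses on the ball has worst-case excess risk $\widetilde\Omega(\min\{1,\,1/\sqrt T+\sqrt d/(\eps T)\})$ \cite{BST14,BFTT19}. The average of the played points is such an algorithm, and its excess risk is at most $\E\,\Reg_T/T$.
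\end{proof}

The upper bound also holds for any convex losses whose Hessians have bounded trace, since $F$ is at most the trace. An example is softmax regression with any number of classes, where $d$ counts all the parameters.

\section{Lower bound for nonsmooth generalized linear models}\label{sec:LB}

This section shows that the smoothness assumption in Theorem~\ref{thm:glm} is needed. The bound holds for every private algorithm, with no restriction on switching or running time. Here $\X$ is the unit ball.

\begin{theorem}\label{thm:LB}
Let $d$ be sufficiently large, $1/d\le\eps\le1$, $\delta\le\eps/d$ and $T\ge d^{5/4}/\eps$. For every $(\eps,\delta)$-DP algorithm there is a sequence of GLM losses on which
\[
\E\,\Reg_T=\Omega\Big(\frac{d^{5/8}}{\eps\log^6d}\Big).
\]
\end{theorem}

For $\eps=1/d$ and $T=d^{9/4}$, this is $\widetilde\Omega(d^{13/8})$, whereas $\sqrt T+\sqrt d/\eps=O(d^{3/2})$.

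The construction mixes two kinds of rounds. Hinge losses reward the learner for repeatedly moving in new directions. Absolute losses penalize moves with a sizable component in a hidden subspace. A private learner cannot find enough new directions that avoid this subspace. We use the following standard inequality, proved in Appendix~\ref{app:LB}.

\begin{lemma}\label{lem:score}
Let $Y$ be the output of an $(\eps,\delta)$-DP algorithm on independent records $Z_1,\dots,Z_T$. Suppose that $\E\,\varphi(y,Z_t)=0$ and $|\varphi(y,z)|\le\Phi(z)$ for all $y$ and $z$. Then
\[
|\E\,\varphi(Y,Z_t)|\le2\eps\sup_y\E|\varphi(y,Z_t)|+2\delta\,\E\,\Phi(Z_t).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:LB}]
Let $L=\lceil\log_2d\rceil$ and $m=4L$. After discarding fewer than $m$ coordinates, we may assume that $d=mn$ for an integer $n$. Set
\[
K=\Big\lfloor\frac{\sqrt d}{L^2}\Big\rfloor,\quad B=\Big\lfloor\frac{d^{3/4}}{\eps L^4}\Big\rfloor,\quad p=d^{-3/8},\quad\gamma=\frac1{4\sqrt{Km}},\quad\tau=p\gamma\sqrt d\,L^3 .
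\]
We use $K$ epochs of $B$ rounds each, followed by zero losses.

\paragraph{The losses.}
Draw a uniformly random orthonormal basis $(e_a)$ and split it into $m$ groups of size $n$. Let $P_j$ project onto the span of group $j$, and put $\Theta=\sum_j2^{1-j}P_j$. Draw $v_1,\dots,v_K$ independently from $N(0,I_d)$. In round $t$ of epoch $i$, draw $g_t\sim N(0,I_d)$ and use one of the following losses.
\begin{itemize}
\item With probability $p$, a \emph{hinge round}: $z_t=v_i+g_t$ and $\ell_t(x)=\max\{-\ip{z_t}{x}/(2\sqrt d),-\gamma\}$.
\item Otherwise, a \emph{penalty round}: $z_t=\Theta g_t$ and $\ell_t(x)=|\ip{z_t}{x}|/(2\sqrt d)$.
\end{itemize}
If $|z_t|>2\sqrt d$, we replace the loss by zero. This has probability $e^{-\Omega(d)}$. Since $KB\le d^{9/4}$, it changes the expected regret by $o(1)$, and we ignore it. A record consists of $z_t$ and the type of the round. The records are independent given the basis and the $v_i$, and we apply Lemma~\ref{lem:score} under this conditioning.

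\paragraph{The comparator.}
Let $x^\star=P_m\sum_iv_i/(2\sqrt{Kn})$. It lies in the ball except with probability $e^{-\Omega(n)}$. In a hinge round, $\ip{z_t}{x^\star}/(2\sqrt d)$ has mean $\gamma$ and variance $O(1/d)=o(\gamma^2)$. In a penalty round the expected loss of $x^\star$ is $O(2^{-m})=O(d^{-4})$. So the best point has expected total loss at most $-(1-o(1))\,p\gamma KB$.

\paragraph{The learner.}
Fix a position within an epoch, and let $x_i$ now denote the point played at this position in epoch $i$. Let $y_i$ be the component of $x_i$ orthogonal to $x_1,\dots,x_{i-1}$. Put $I_i=\mathbf 1\{|y_i|>\tau\}$. The hinge loss is at least $-\gamma$, and it is also at least its linear branch. Moreover $|\Theta x|\ge|P_1x|$. The expected loss in these $K$ rounds is therefore at least
\begin{equation}\label{eq:learner}
\frac1{4\sqrt d}\sum_i\E|P_1x_i|-p\gamma\sum_i\E I_i-\frac{p}{2\sqrt d}\sum_i\E\big[(1-I_i)\ip{v_i}{x_i}\big].
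\end{equation}

We start with the last sum. The vector $v_i$ is independent of $x_1,\dots,x_{i-1}$, so $\E|\ip{v_i}{x_i-y_i}|\le\sqrt K$. Let $\bar y_i=(1-I_i)y_i$, which is a function of the output and has norm at most $\tau$. Gaussian integration by parts in $v_i$, followed by Lemma~\ref{lem:score}, gives
\[
\E\ip{v_i}{\bar y_i}=\sum_{t\in\text{epoch }i}\E\big[\mathbf 1\{t\text{ hinge}\}\ip{g_t}{\bar y_i}\big]\le B\big(2\eps p\tau+2\delta p\tau\sqrt d\big)\le4B\eps p\tau .
\]
We have $\sqrt{K/d}=o(\gamma)$, and $B\eps p\tau/\sqrt d=B\eps p^2\gamma L^3\le\gamma/L$. So the last term of \eqref{eq:learner} subtracts at most $o(p\gamma K)$.

Next we bound $\sum_iI_i$. Let $\Sigma=\sum_ix_ix_i^\top$ and $A=\Sigma(\Sigma+\tau^2I)^{-1}$. Then $0\preceq A\preceq I$ and $\|A\|_{\rm F}\le\sqrt K$. Adding the vectors $x_i$ one at a time shows that $\det(I+\Sigma/\tau^2)\ge\prod_i(1+|y_i|^2/\tau^2)$. The eigenvalues of $\Sigma/\tau^2$ are at most $d$, and $\log(1+u)\lesssim Lu/(1+u)$ on $[0,d]$. Hence
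\begin{equation}\label{eq:count}
\sum_iI_i\lesssim L\tr A .
\end{equation}
Since $|(\Sigma+\tau^2I)^{-1}x_i|\le1/(2\tau)$, we also have
\begin{equation}\label{eq:top}
\tr(P_1A)=\sum_i\ip{P_1x_i}{(\Sigma+\tau^2I)^{-1}x_i}\le\frac1{2\tau}\sum_i|P_1x_i| .
\end{equation}

Privacy forces $A$ to spread almost evenly over the $m$ groups. To see this, take $e_a$ in group $j$ and $e_b$ in group $j+1$, and rotate this pair so that $\dot e_a=e_b$ and $\dot e_b=-e_a$. With the records and the output held fixed, the derivative of $e_a^\top Ae_b$ is $e_b^\top Ae_b-e_a^\top Ae_a$. The derivative of the log-density of a penalty record is $\frac32\ip{g_t}{e_a}\ip{g_t}{e_b}$, and the density of a hinge record does not change. The law of the basis is invariant under the rotation, so the derivative of $\E[e_a^\top Ae_b]$ vanishes. Summing this identity over $a$ and $b$ gives
\[
n\,\E\big[\tr(P_jA)-\tr(P_{j+1}A)\big]=\frac32\sum_t\E\big[\mathbf 1\{t\text{ penalty}\}\;g_t^\top P_jAP_{j+1}g_t\big].
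\]
By Lemma~\ref{lem:score}, each expectation on the right has absolute value at most $2\eps\sqrt K+2\delta n\le4\eps\sqrt K$. Chaining over $j$ yields
\[
\E\tr A\le m\,\E\tr(P_1A)+\frac{6m^2\eps KB\sqrt K}{n}=m\,\E\tr(P_1A)+O(K/L^2).
\]
Combining this with \eqref{eq:count}, \eqref{eq:top} and the definition of $\tau$,
\[
p\gamma\sum_i\E I_i\lesssim\frac1{L\sqrt d}\sum_i\E|P_1x_i|+\frac{p\gamma K}{L}.
\]
For large $d$, the first term here is absorbed by the first term of \eqref{eq:learner}. So \eqref{eq:learner} is at least $-o(p\gamma K)$.

Summing over the $B$ positions, the expected regret is at least
\[
(1-o(1))\,p\gamma KB=\Omega\big(d^{5/8}/(\eps L^6)\big).
\]
Some realization of the losses attains this bound.
\end{proof}

Replacing each function $\phi$ by its $d$-smooth Moreau envelope changes the regret by $O(KB/d)$, which is negligible. Theorem~\ref{thm:LB} therefore also holds with $H=F=d$. In particular, the dependence on $Q$ in Theorem~\ref{thm:main} cannot be made polylogarithmic.

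\section{Conclusion}

For smooth losses, privacy adds $\tO(d^{3/4}/\eps)$ to the regret, with only a logarithmic dependence on the horizon. For smooth GLMs it adds $\tO(\sqrt d/\eps)$, so oblivious adversaries are no harder than stochastic ones. Our lower bound shows that this equivalence fails without smoothness.

Write the additive price as $d^c/\eps$. Our results place $c$ in $[1/2,3/4]$ for general smooth losses and in $[5/8,1]$ for Lipschitz losses, and the exact values remain open. The dominant privacy cost in \alg{} comes from drawing fresh samples at every leaf, so reusing samples across leaves is a natural way to seek an improvement. Our privacy proof also relies on the adversary being oblivious, through \eqref{eq:qv}. We do not know whether the same regret is possible when privacy must hold against adaptive adversaries.

\appendix

\section{Missing Proofs for Section~\ref{sec:alg}}\label{app:alg}

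\subsection{Proof of Lemma~\ref{lem:draw}}

All expectations are under $P$. Let $D=|\nabla\psi-\E\nabla\psi|$ and $W=D-\E D$. Lemma~\ref{lem:lsi}(i), applied to each coordinate of $\nabla\psi$, gives $\E D^2\le\kappa^2/a$. Hence
\[
|\nabla\psi|^2\le3|\E\nabla\psi|^2+3\kappa^2/a+3W^2 .
\]
The function $W$ is $\kappa$-Lipschitz. Lemma~\ref{lem:lsi}(ii), averaged over a Gaussian choice of its parameter, gives $\E e^{uW^2}\le(1-2u\kappa^2/a)^{-1/2}$ whenever $0\le 2u\kappa^2<a$. Suppose that $|t|\kappa\le a/4$. Then Lemma~\ref{lem:lsi}(iv) yields
\[
\log\E e^{t(\psi-\E\psi)}\le\log\E e^{t^2|\nabla\psi|^2/a}\le3t^2\sigma^2-\tfrac12\log\big(1-6t^2\kappa^2/a^2\big)\le9t^2\sigma^2 .
\]
Finally, $Y=(\psi-\E\psi)+\log\E e^{-(\psi-\E\psi)}$. Taking $t=\lambda$ and $t=-1$ gives
\[
\log\E e^{\lambda Y}\le9(\lambda^2+\lambda)\sigma^2\le18\lambda^2\sigma^2 .
\]
\qed

\section{Missing Proofs for Section~\ref{sec:LB}}\label{app:LB}

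\subsection{Proof of Lemma~\ref{lem:score}}

Let $Y'$ be the output when $Z_t$ is replaced by an independent copy. Condition on all the records and on the copy. The positive and negative parts $\varphi_\pm(\cdot,Z_t)$ take values in $[0,\Phi(Z_t)]$. Integrating the definition of privacy over their level sets gives
\begin{align*}
\E\varphi_+(Y,Z_t)&\le e^\eps\,\E\varphi_+(Y',Z_t)+\delta\Phi(Z_t),\\
\E\varphi_-(Y,Z_t)&\ge e^{-\eps}\,\E\varphi_-(Y',Z_t)-\delta\Phi(Z_t).
\end{align*}
Subtract the second inequality from the first and remove the conditioning. Since $Y'$ is independent of $Z_t$, we have $\E\varphi(Y',Z_t)=0$. Using $1-e^{-\eps}\le e^\eps-1\le2\eps$, we obtain
\[
\E\varphi(Y,Z_t)\le2\eps\,\E|\varphi(Y',Z_t)|+2\delta\,\E\Phi(Z_t)\le2\eps\sup_y\E|\varphi(y,Z_t)|+2\delta\,\E\Phi(Z_t).
\]
Applying the same bound to $-\varphi$ completes the proof. \qed

\end{document}
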